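# Minimal zig-zagging of subgradient methods for convex and quasi-convex optimization problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Subgradient methods are known to zig-zag, and how to prevent this is an open question in quasi-convex optimization. We answer it when zig-zagging is measured by the total distance travelled by the query points until one of them is $\varepsilon$-optimal. The objective is continuous and quasi-convex, and satisfies a Hölder condition of order $p$ with modulus $L$ at a minimizer within distance $R$ of the initial point. With no restriction on the dimension, the least worst-case distance over all randomized local-oracle methods lies between $(Z-\frac1{2Z})R$ and $ZR$, where $Z=\min\{\sqrt{m/2},\,R/(2r)\}$, $r=(\varepsilon/L)^{1/p}$, and $m$ bounds a quantity that we call the radial depth of the problem. Without a bound on the depth, the standard subgradient method with small stepsizes is therefore essentially optimal. For $L$-Lipschitz convex objectives, the least distance is only $\big(\sqrt{\tfrac12\ln(LR/\varepsilon)}-o(1)\big)R$. We propose a subgradient method that comes arbitrarily close to the bound $ZR$ without knowing $m$. It uses one unit quasi-subgradient and one projection per iteration, and for each fixed degree of closeness it needs $O(R^2/r^2)$ iterations. We also determine the order of the least distance in a given dimension, and apply the method to the Cobb-Douglas production efficiency problem with decreasing returns.

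**KEYWORDS**

Quasi-convex programming; subgradient method; zig-zagging; path length; lower complexity bound; Cobb-Douglas production efficiency problem

## 1. Introduction

Many models in economics and management science optimize a ratio or a utility function, and so lead to quasi-convex problems. Subgradient methods are attractive for such problems because their iterations are cheap and their efficiency estimates do not depend on the dimension [11,18].

Their best-known defect is zig-zagging: successive steps nearly cancel, so the iterates travel far and advance little. Remedies for convex problems include space dilation [18], deflected and conjugate directions [5,19], and conditional subgradients [12]. For quasi-convex problems, Hu et al. [10] developed a conditional subgradient method. Yu et al. [20] proposed a method that perturbs the successive direction, and analysed it through an abstract convergence theorem. They observed that the advantage of these two methods had only numerical support, and asked how zig-zagging can be avoided, possibly by exploiting special structure.

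The worst-case number of iterations cannot settle this question, because its order is already optimal for the standard method in high dimension [11,16]. We therefore measure zig-zagging directly, by the length of the path through the query points. This length is also the total adjustment cost when each query is a production plan that has to be put into operation.

Path lengths have mostly been studied for particular dynamics. Manselli and Pucci [13] bounded the length of steepest descent curves of quasi-convex functions in terms of the dimension. Gupta et al. [8] studied gradient descent on smooth problems with condition number $\kappa$. They obtained the order $R\sqrt{\log\kappa}$ for quadratics and the bound $O(R\sqrt\kappa)$ for strongly convex functions, where $R$ is the initial distance to a solution. Movement bounds are also known for chasing well-conditioned convex functions [2] and nested convex sets [4,6,7], and the latter have been used to bound oracle complexity [14,15].

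For nonsmooth problems, the best dimension-free length bounds that we know of are by-products of other analyses. The standard method gives order $R^2(L/\varepsilon)^{1/p}$ under a Hölder condition. For Lipschitz convex functions, the averaging method of Nesterov and Shikhman [17] takes steps of size $O(R/k)$, which gives $O(R\ln(LR/\varepsilon))$. That method needs true subgradients, including their norms.

The present paper determines the least possible worst-case length, with its leading constant. We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex, and $X\subseteq\mathbb R^n$ is closed and convex. Fix positive numbers $R,L,p,\varepsilon$ and an initial point $x_0\in X$. We assume that (1) has a minimizer $x^*$, with value $f_*$, such that

**(A1)** $\|x_0-x^*\|\le R$;

**(A2)** $f(x)-f_*\le L\|x-x^*\|^p$ for each $x\in\mathbb R^n$.

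The Hölder condition used in [20] implies (A2). In section 2 we attach to each problem a number $D\in[0,\infty]$, its radial depth. For $m\in[0,\infty]$ we write

$$r:=\Big(\frac{\varepsilon}{L}\Big)^{1/p},\qquad Z(m):=\min\Big\{\sqrt{\frac m2},\ \frac{R}{2r}\Big\},\qquad \Gamma:=\ln\frac{LR}{\varepsilon}.$$

Our main result, Theorem 4.5, concerns the problems with $D\le m$, where $m>0$, in unrestricted dimension. It shows that the least worst-case length $\Lambda^*$ needed to reach accuracy $\varepsilon$ satisfies

$$\Big(Z(m)-\frac1{2Z(m)}\Big)R\ \le\ \Lambda^*\ \le\ Z(m)R .$$

The lower bound allows randomization, unlimited memory and any number of queries. For the question raised in [20], our results give the following answers.

- On the whole quasi-convex class, zig-zagging cannot be avoided: $R^2/(2r)-r\le\Lambda^*\le R^2/(2r)$. The standard method approaches the upper value as its stepsize tends to zero.
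- On $L$-Lipschitz convex functions, $\Lambda^*=(\sqrt{\Gamma/2}-o(1))R$ as $\Gamma\to\infty$. By contrast, the standard method and the methods of [10,12,20] can need length $Re^{\Gamma}/8$ in the plane, whatever their stepsizes.
- For the ratio of a convex function to a positive affine function, the length is $O(\sqrt{\ln(1/\varepsilon)})$, provided that (A2) holds and the denominator is bounded on the initial sublevel set.

The upper bounds come from a single new method. It uses only unit quasi-subgradients, does not know the depth, and keeps the iteration count $O(R^2/r^2)$ of the standard method.

Several ingredients have precedents. Querying between a slow sequence and an auxiliary subgradient sequence is familiar from [1,17]. Null and serious steps come from bundle-type methods [19]. Testing the directional derivative along the segment between the two sequences appears in the line searches of [9,14]. Our lower bound uses the sequential hiding of directions from [16], and its fixed-dimension form adapts the hypercube argument of [7]. The new elements are the radial depth, the step rule that ties movement to it, and the hard functions that give the exact constant.

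Section 2 introduces the oracle model and the radial depth. Section 3 proves the lower bounds. Section 4 presents the method, the main theorem and the applications.

## 2. Notations and preliminary results

We use the Euclidean inner product and norm, and write $\mathbf S$ for the unit sphere and $t_+:=\max\{t,0\}$. The projection $P_X$ onto $X$ is nonexpansive, so $\|P_X(w)-x\|\le\|w-x\|$ for each $x\in X$. A point $x\in X$ is *$\varepsilon$-optimal* if $f(x)\le f_*+\varepsilon$. As in [11,20], the quasi-subdifferential of $f$ at $y$ is

$$\partial^*f(y):=\{g:\ \langle g,w-y\rangle\le0\ \text{ whenever } f(w)<f(y)\}.$$

By separation, it always contains a unit vector. Part (ii) of the next lemma is a form of [20, Lemma 2.5].

**Lemma 2.1.** *Let $y\in X$ and $g\in\partial^*f(y)\cap\mathbf S$.*

(i) *If $\langle g,w-y\rangle\ge0$, then $f(w)\ge f(y)$.*

(ii) *If (A2) holds and $y$ is not $\varepsilon$-optimal, then $\langle g,y-x^*\rangle>r$.*

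**Proof.** In (i), the definition of $\partial^*f(y)$ gives $f(w+tg)\ge f(y)$ for each $t>0$, and we let $t\downarrow0$. In (ii), (A2) gives $f(x^*+rg)\le f_*+\varepsilon<f(y)$, so $\langle g,x^*+rg-y\rangle<0$ by (i). □

The radial depth measures how much contraction towards $x^*$ is possible before accuracy $\varepsilon$ is reached, when moves that do not increase $f$ are allowed between contractions.

**Definition 2.2.** A *chain* is a finite sequence of pairs $(w_i,t_i)\in X\times(0,1]$, $i=1,\dots,N$, such that the points $w_i':=x^*+t_i(w_i-x^*)$ satisfy

$$f(w_1)\le f(x_0),\qquad f(w_{i+1})\le f(w_i')\ \ (i<N),\qquad f(w_N')>f_*+\varepsilon .$$

The *radial depth* $D$ is the supremum of $\sum_i\ln(1/t_i)$ over all chains. If there is no chain, we set $D:=0$.

Quasi-convexity gives $f(w_i')\le f(w_i)$. Hence all the points $w_i,w_i'$ of a chain lie in

$$U:=\{x\in X:\ f_*+\varepsilon<f(x)\le f(x_0)\}.$$

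In particular, $D=0$ if $x_0$ is $\varepsilon$-optimal.

**Lemma 2.3.** *Suppose that $x_0$ is not $\varepsilon$-optimal. Let $c,\gamma>0$ and $h:X\to\mathbb R$. Suppose that on $U$ the function $h$ is a nondecreasing function of $f$ with $h\ge c$, and that*

$$h(x^*+t(x-x^*))\le t^\gamma h(x)\quad\text{for each }x\in U,\ t\in(0,1].$$

*Then $D\le\gamma^{-1}\ln(h(x_0)/c)$.*

**Proof.** Along any chain, induction gives $c\le h(w_N')\le(t_1\cdots t_N)^\gamma h(x_0)$. □

**Example 2.4.** Suppose that $x_0$ is not $\varepsilon$-optimal, and put $h:=f-f_*$.

(i) If $f$ is convex, Lemma 2.3 applies with $\gamma=1$ and $c=\varepsilon$, so $D\le\ln(h(x_0)/\varepsilon)$. If $f$ is also $L$-Lipschitz and (A1) holds, then $D\le\Gamma$.

(ii) Let $f=\varphi/\psi$ on $X$, where $\varphi$ is convex and $\psi$ is affine and positive on $X$. Suppose that

$$\Theta:=\sup\{\psi(x)/\psi(x^*):\ x\in X,\ f(x)\le f(x_0)\}<\infty .$$

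Then $D\le\Theta\ln(h(x_0)/\varepsilon)$. Indeed, $h\psi=\varphi-f_*\psi$ is convex and vanishes at $x^*$. So for $x\in U$,

$$h(x^*+t(x-x^*))\le\frac{t\psi(x)h(x)}{t\psi(x)+(1-t)\psi(x^*)}\le\frac{h(x)}{1+(1/t-1)/\Theta}\le t^{1/\Theta}h(x).$$

The last step is Bernoulli's inequality, which applies because $\Theta\ge1$.

We end this section with the oracle model. A *method* knows $X$, $x_0$ and the parameters of the problem class. It queries points $y_0=x_0,y_1,y_2,\dots$ in $X$, each chosen from the previous answers and a random seed. An output point counts as a query. The answer at $y$ consists of the set $\partial^*f(y)$ and the germ of $f$ at $y$, that is, all local information about $f$ there. The *path length* is

$$\Lambda:=\sum_{k=0}^{K-1}\|y_{k+1}-y_k\|,$$

where $K$ is the first index for which $y_K$ is $\varepsilon$-optimal. If there is no such index, $\Lambda:=\infty$.

**Definition 2.5.** For $m\in(0,\infty]$, let $\mathcal Q_m$ be the class of problems (1) that have a minimizer $x^*$ satisfying (A1), (A2) and $D\le m$. Let $\mathcal C$ be the class of problems (1) that satisfy (A1) and have a convex $L$-Lipschitz objective. For either class $\mathcal F$, set

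$$\Lambda_n^*(\mathcal F):=\sup_{X\subseteq\mathbb R^n,\ x_0\in X}\ \inf_{\text{methods}}\ \sup_f\ \mathbb E\Lambda,\qquad \Lambda^*(\mathcal F):=\sup_n\Lambda_n^*(\mathcal F),$$

where $f$ ranges over the objectives for which the problem belongs to $\mathcal F$.

## 3. Lower bound theorem

This section constructs problems that reveal the direction of $x^*$ in small orthogonal pieces. To see the next piece, a method must enter a tube determined by the pieces already revealed.

Let $N,B$ be positive integers with $NB\le n$, and let $\rho,\eta>0$. Put

$$a:=\frac R{\sqrt N},\qquad \mu:=\frac{(1+\eta)^2a^2}{2\rho^2},\qquad c:=\rho e^{-\mu N}.$$

Take $N$ disjoint blocks of $B$ coordinates each. Let $\xi_1,\dots,\xi_N$ be independent, with $\xi_i$ uniformly distributed over the $2B$ signed coordinate vectors of block $i$. Set $x_0:=0$ and $x^*:=a\sum_i\xi_i$, so that $\|x^*\|=R$. The set $X$ will contain $0$ and every possible $x^*$. Define

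$$b_0:=0,\qquad b_i(x):=\Big(\sum_{l=1}^i(\langle\xi_l,x\rangle-a)^2\Big)^{1/2},\qquad h_i(x):=\max_{1\le l\le i}e^{-\mu l}\chi(b_l(x)),$$

and $h:=h_N$. Thus $b_i(x)$ is the norm of an orthogonal projection of $x-x^*$. We make two choices of the function $\chi$ and of the objective.

**(C)** Suppose that $\varepsilon\le Lc$. Take $\chi(t):=t$ and $f:=Lh$.

**(Q)** Suppose that $\rho>r$, and let $\omega:=1-r/\rho$. Take $\chi(t):=\min\{t,(t-r)_+/\omega\}$ and

$$f:=LF^p,\qquad F:=\min\{b_N,r\}+\omega(h-c)_+ .$$

In both cases $\chi$ is continuous and nondecreasing, $\chi(t)/t$ is nondecreasing, and $\chi(t)=t$ for $t\ge\rho$. In particular,

$$h(x^*+t(x-x^*))\le t\,h(x)\quad\text{for each }x\in\mathbb R^n,\ t\in(0,1]. \tag{2}$$

**Lemma 3.1.** *The construction has the following properties.*

(i) *In case (C) the problem belongs to $\mathcal C$. In case (Q) it belongs to $\mathcal Q_{\mu N}$.*

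(ii) *There is a function $\Psi$, independent of the $\xi_i$, with the following property. If $b_N(x)>\rho$, then $f(x)>f_*+\varepsilon$, $f=\Psi\circ h$ near $x$, and $\partial^*f(x)$ is determined by the germ of $f$ at $x$.*

(iii) *If $1\le i<N$, $b_i(x)>\rho$ and $|\langle\xi_{i+1},x\rangle|\le\eta a$, then $h_{i+1}=h_i$ near $x$.*

**Proof.** (i) In both cases $f\ge0=f(x^*)$. Each $b_i$ is convex and $1$-Lipschitz, which settles case (C).

In case (Q), $h$ is quasi-convex, $\omega h$ is $1$-Lipschitz, and $h=0$ on $\{b_N\le r\}$. Hence $F=b_N$ on $\{b_N\le r\}$, and $F=r+\omega(h-c)_+$ on $\{b_N\ge r\}$. It follows that $F$ is $1$-Lipschitz, which gives (A2). The set $\{F\le t\}$ equals $\{b_N\le t\}$ if $t<r$, and $\{h\le c+(t-r)/\omega\}$ if $t\ge r$. So $f$ is quasi-convex.

Moreover, $f>\varepsilon$ exactly where $h>c$, and there $f$ is a strictly increasing function of $h$. Since $le^{-2\mu l}\le1/(2\mu)$, we have

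$$h(0)\le\max_l e^{-\mu l}a\sqrt l\le \frac{a}{\sqrt{2\mu}}\le\rho .$$

Either $x_0$ is $\varepsilon$-optimal and $D=0$, or Lemma 2.3 and (2) give $D\le\ln(\rho/c)=\mu N$.

(ii) If $b_N(x)>\rho$, then $h(x)>c$, and so $f(x)>\varepsilon$. Take $\Psi(t):=Lt$ in case (C), and $\Psi(t):=L(r+\omega(t-c)_+)^p$ in case (Q). By (2), $x$ lies in the closure of the open convex set $\{f<f(x)\}$. The normal cone to this set at $x$ is then determined by its intersection with any neighbourhood of $x$.

(iii) We have

$$\rho^2<b_{i+1}(x)^2\le b_i(x)^2+2\mu\rho^2<e^{2\mu}b_i(x)^2 .$$

Thus $e^{-\mu(i+1)}\chi(b_{i+1})<e^{-\mu i}\chi(b_i)$ at $x$, and by continuity near $x$. □

**Theorem 3.2.** *Let $m\in(0,\infty]$.*

(i) *$\Lambda^*(\mathcal Q_m)\ge(Z-\frac1{2Z})R$ with $Z=Z(m)$.*

(ii) *If $\Gamma\ge2$, then $\Lambda^*(\mathcal C)\ge(Z-\frac1{2Z})R$ with $Z=\sqrt{(\Gamma-\ln\Gamma)/2}$.*

(iii) *Let $\nu:=\min\{m,R^2/r^2,n\}$ if $\mathcal F=\mathcal Q_m$, and $\nu:=\min\{\Gamma,n\}$ if $\mathcal F=\mathcal C$. If $\nu\ge15$, then $\Lambda^*_n(\mathcal F)\ge R\sqrt\nu/10$.*

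**Proof.** By conditioning on the seed, it suffices to bound the mean of $\Lambda$ over the $\xi_i$ for a deterministic method. By Lemma 3.1(ii), as long as $b_N>\rho$ at its queries, the method acts as a function of the germs received. Extend this function arbitrarily to all histories of germs, with values in $X$.

For $1\le i\le N$, define *run $i$* by answering each query with the germ of $\Psi\circ h_i$, and stopping at the first query $q_i$ with $b_i(q_i)\le\rho$. Run $0$ consists of the single point $q_0:=0$. Let $\Lambda_i$ be the length of run $i$, with $\Lambda_i:=\infty$ if it never stops. Run $i$ depends only on $\xi_1,\dots,\xi_i$, and Lemma 3.1(ii) gives $\Lambda\ge\Lambda_N$.

Fix $G\in(0,\infty]$. For $0\le i<N$, let $E_i$ be the event that run $i$ reaches, after travelling at most $G$, a query $y$ with $|\langle\xi_{i+1},y\rangle|>\eta a$. We first prove the following assertion.

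**(A)** If no $E_i$ occurs, $\Lambda_N<\infty$ and $\Lambda_N\le G$, then all the runs stop, $|\langle\xi_{i+1},q_i\rangle|\le\eta a$ for each $i<N$, and

$$\Lambda_N\ge\sum_{i=0}^{N-1}\Big(\sqrt{\rho^2+(\langle\xi_{i+1},q_i\rangle-a)^2}-\rho\Big)-\rho . \tag{3}$$

Suppose that run $i+1$ stops and has length at most $G$. Suppose also that runs $i$ and $i+1$ agree up to a query $y$ at which run $i$ does not stop. Then $b_{i+1}(y)\ge b_i(y)>\rho$, so run $i+1$ does not stop there either. Since $E_i$ does not occur, Lemma 3.1(iii) shows that the two answers at $y$ agree, and hence so do the next queries. Thus run $i$ is an initial part of run $i+1$.

By downward induction this holds for every $i<N$, which gives the first two conclusions of (A). Since $b_{i+1}$ is $1$-Lipschitz,

$$\Lambda_N\ge\sum_{i=0}^{N-1}\|q_{i+1}-q_i\|\ge\sum_{i=0}^{N-1}\big(b_{i+1}(q_i)-b_{i+1}(q_{i+1})\big)=\sum_{i=0}^{N-1}\big(b_{i+1}(q_i)-b_i(q_i)\big)-b_N(q_N).$$

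The function $b\mapsto\sqrt{b^2+s^2}-b$ is nonincreasing, and $b_i(q_i)\le\rho$. This proves (3).

*Assertions (i) and (ii).* Take $n=NB$, $X=\mathbb R^n$, $\eta\in(0,1)$ and $\rho:=(1+\eta)R/(2Z)$, so that $\mu N=2Z^2$. In (i) we have $\rho>r$ and $\mu N\le m$, so (Q) gives problems in $\mathcal Q_m$. In (ii) we have $2Z\le\sqrt{2\Gamma}\le\Gamma$, so $Lc=(1+\eta)\varepsilon\Gamma/(2Z)\ge\varepsilon$ and (C) is available. Put

$$G:=N\Big(\sqrt{\rho^2+(1-\eta)^2a^2}-\rho\Big)-\rho .$$

We show that $\Lambda^*\ge G$, for which we may assume $G>0$. By (A), $\Lambda_N\ge G$ whenever no $E_i$ occurs.

Let $H:=2G/(\eta a)$. A path from the origin of length at most $G$ is covered by at most $H+1$ closed balls of radius $\eta a/2$ whose centres have norm at most $G$. Each centre has at most $H^2$ coordinates exceeding $\eta a/2$ in absolute value. So at most $(H+1)H^2$ coordinates ever exceed $\eta a$ in absolute value along the path. Since $\xi_{i+1}$ is independent of run $i$, we obtain $\mathbb P(E_i)\le(H+1)H^2/B$. Therefore

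$$\mathbb E\Lambda\ge\big(1-N(H+1)H^2/B\big)G .$$

Letting $B\to\infty$ gives $\Lambda^*\ge G$. As $N\to\infty$, $G$ tends to $(1-\eta)^2R^2/(2\rho)-\rho$. Letting $\eta\downarrow0$ proves (i) and (ii).

*Assertion (iii).* Take $N:=\lfloor\nu/3\rfloor\ge5$, $B=1$, $\eta=1$, $\rho=a$, $G=\infty$ and $X:=[-a,a]^N\times\{0\}^{n-N}$. Then $\mu=2$. For $\mathcal Q_m$, we have $\rho>r$ and $\mu N\le m$. For $\mathcal C$, we have $Lc=LRe^{-2N}/\sqrt N\ge LRe^{-3N}\ge\varepsilon$.

No $E_i$ can occur, because all queries lie in $X$. If $\Lambda_N=\infty$ for some choice of the $\xi_i$, there is nothing to prove. Otherwise (3) always holds. Given $\xi_1,\dots,\xi_i$, the variable $\langle\xi_{i+1},q_i\rangle$ has mean zero. Jensen's inequality and $N\ge4\nu/15$ now give

$$\mathbb E\Lambda\ge\big((\sqrt2-1)N-1\big)a\ge\frac{R\sqrt N}{5}\ge\frac{R\sqrt\nu}{10}. \qquad\square$$

**Remark 1.** Since $F$ is $1$-Lipschitz, the functions in (Q) satisfy the Hölder condition of [20, Definition 2.3]. For $p\le1$ they also satisfy the classical Hölder condition $|f(x)-f(y)|\le L\|x-y\|^p$. The lower bounds therefore persist under these stronger assumptions.

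## 4. A new subgradient method

We first check that existing methods are far from the bound of Theorem 3.2(ii). When $X$ is the whole space, the standard method and the methods of [10,12,20] all move along the current subgradient.

**Proposition 4.1.** *Let $4\varepsilon\le LR$. There are a problem in $\mathcal C$ with $X=\mathbb R^2$ and a selection of subgradients such that $\Lambda\ge LR^2/(8\varepsilon)$ for every method whose steps are multiples of the current subgradient.*

**Proof.** Take $x_0=0$ and $f(s,t):=\frac L2|s|+\frac{2\varepsilon}R|t-R|$. At each point, select a subgradient with first coordinate $\pm L/2$. A step of length $\ell$ along it changes $t$ by at most $4\varepsilon\ell/(LR)$. Every $\varepsilon$-optimal point has $t\ge R/2$. □

Our method keeps a centre $x_k$, an auxiliary point $z_k$ that accumulates quasi-subgradients, and a counter $j_k$. It tries a short step from the centre towards $z_k$, and accepts it only if that direction still descends sufficiently at the trial point.

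**Algorithm 4.1.** Select an integer $M\ge2$, and set

$$\beta:=\frac r2,\qquad v:=\frac{\beta}{3M^2},\qquad z_0:=x_0,\qquad j_0:=1 .$$

Given $(x_k,z_k,j_k)$, put

$$u_k:=z_k-x_k,\qquad\theta_k:=1/j_k,\qquad y_k:=x_k+\theta_ku_k .$$

Obtain any $g_k\in\partial^*f(y_k)\cap\mathbf S$, and let $e_k:=-\langle g_k,u_k\rangle$.

- *Null step.* If $e_k\le\beta$, set
$$x_{k+1}:=x_k,\qquad z_{k+1}:=P_X(z_k-vg_k),\qquad j_{k+1}:=j_k+1 .$$
- *Serious step.* If $e_k>\beta$, set $\alpha_k:=(M-1)\theta_k\|u_k\|^2/e_k$ and
$$x_{k+1}:=y_k,\qquad z_{k+1}:=P_X(z_k-M\theta_ku_k-\alpha_kg_k),\qquad j_{k+1}:=j_k-1 .$$

The oracle is called only at the points $y_k$. Rejected trial points are included in the path length.

### 4.1. Convergence analysis

As in [20], the analysis rests on a basic inequality. Here it concerns the quantities

$$\Phi_k:=\|z_k-x^*\|^2+M\|x_k-x^*\|^2,\qquad d_k:=\langle g_k,y_k-x^*\rangle,\qquad A_k:=\theta_k\|u_k\|^2 .$$

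**Lemma 4.2.** *For each $k$, we have $j_k\ge1$, $x_k,y_k,z_k\in X$ and*

$$\|u_k\|^2\le j_k\beta^2/M^2 . \tag{4}$$

*At each serious step, $j_k\ge M^2+1$ and*

$$\|u_{k+1}\|\le(1-\theta_k)\|u_k\|, \tag{5}$$

$$\Phi_{k+1}\le\Phi_k-2(M-1)A_k\frac{d_k}{e_k}-A_k . \tag{6}$$

*If (A2) holds, then at each null step where $y_k$ is not $\varepsilon$-optimal,*

$$\Phi_{k+1}\le\Phi_k-v\beta . \tag{7}$$

**Proof.** The first assertions hold for $k=0$. Assume that they hold at iteration $k$, and omit the index $k$.

*Case 1: a null step.* Since $x\in X$,

$$\|u_{k+1}\|^2\le\|u-vg\|^2=\|u\|^2+2ve+v^2\le\|u\|^2+3v\beta=\|u\|^2+\beta^2/M^2,$$

so (4) persists. If (A2) holds and $y$ is not $\varepsilon$-optimal, Lemma 2.1(ii) gives

$$\langle g,z-x^*\rangle=d-(1-\theta)e\ge r-\beta=\beta .$$

Hence $\Phi_{k+1}\le\Phi-2v\beta+v^2$, which implies (7).

*Case 2: a serious step.* We have $\beta^2<e^2\le\|u\|^2$, so (4) gives $j\ge M^2+1$. Thus $j_{k+1}\ge1$ and $\lambda:=(M+1)\theta\le1$. By (4), $A\le\beta^2/M^2$, and so

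$$\alpha e=(M-1)A,\qquad \alpha^2=\frac{(M-1)^2A^2}{e^2}\le A .$$

Since $2(M-1)\ge M$, it follows that

$$W:=2(1-\lambda)\alpha e+\alpha^2\le\big(M(2-\lambda)-1\big)A . \tag{8}$$

Put $z':=z-M\theta u$, so that $z'-y=(1-\lambda)u$. As $x_{k+1}=y\in X$, (8) yields

$$\|u_{k+1}\|^2\le\|(1-\lambda)u-\alpha g\|^2=\|u\|^2-(M+1)(2-\lambda)A+W\le\|u\|^2-2A=(1-2\theta)\|u\|^2 .$$

This proves (5). It also preserves (4), because $(1-\theta)j=j-1$.

Next, expanding the squares gives

$$\|z'-x^*\|^2+M\|y-x^*\|^2=\Phi-M(2-\lambda)A .$$

Since $\langle g,z'-x^*\rangle=d-(1-\lambda)e$, we also have

$$\|z_{k+1}-x^*\|^2\le\|z'-x^*\|^2-2\alpha d+W .$$

Together with (8), these give $\Phi_{k+1}\le\Phi-2\alpha d-A$, which is (6).

In both cases $x_{k+1},z_{k+1}\in X$, and so $y_{k+1}\in X$ by convexity. □

The next lemma bounds the movement of the centres in terms of the radial depth.

**Lemma 4.3.** *Suppose that (A1) and (A2) hold, and that none of $y_0,\dots,y_{K-1}$ is $\varepsilon$-optimal. Let $I$ be the set of serious steps $k<K$, and put $s_k:=\theta_k\|u_k\|$. Then*

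$$\sum_{k\in I}s_k\le\frac{M+1}{M-1}\,Z(D)R .$$

**Proof.** We may assume $I\ne\emptyset$. By Lemmas 2.1(ii) and 4.2, $\Phi_k$ is nonincreasing for $k\le K$. Hence

$$\sum_{k\in I}(\Phi_k-\Phi_{k+1})\le\Phi_0\le(M+1)R^2 . \tag{9}$$

For $k\in I$ we have $e_k\le\|u_k\|$ and $d_k>r$, so (6) gives $\Phi_k-\Phi_{k+1}\ge2(M-1)rs_k$. Thus

$$\sum_{k\in I}s_k\le\frac{M+1}{M-1}\cdot\frac{R^2}{2r}. \tag{10}$$

For $k\in I$, put

$$t_k:=\frac{d_k}{d_k+\theta_ke_k},\qquad \ell_k:=\ln\frac1{t_k},\qquad x_k':=x^*+t_k(x_k-x^*).$$

Since $\langle g_k,x_k-x^*\rangle=d_k+\theta_ke_k$, we have $\langle g_k,x_k'-y_k\rangle=0$. Lemma 2.1(i) then gives

$$f(x_k')\ge f(y_k)=f(x_{k+1})>f_*+\varepsilon .$$

The centre does not move during null steps. So the pairs $(x_k,t_k)$, $k\in I$, form a chain, and $\sum_{k\in I}\ell_k\le D$.

The inequality $\ln(1+\tau)\ge2\tau/(2+\tau)$ for $\tau\ge0$ gives $1/\ell_k\le d_k/(\theta_ke_k)+1/2$. Using $s_k^2=\theta_kA_k$, $(M-1)\theta_k\le1$ and (6), we obtain

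$$2(M-1)\frac{s_k^2}{\ell_k}\le2(M-1)A_k\frac{d_k}{e_k}+A_k\le\Phi_k-\Phi_{k+1}.$$

By the Cauchy-Schwarz inequality and (9),

$$\Big(\sum_{k\in I}s_k\Big)^2\le\sum_{k\in I}\ell_k\sum_{k\in I}\frac{s_k^2}{\ell_k}\le\frac{M+1}{M-1}\cdot\frac{DR^2}{2}.$$

Together with (10), this proves the lemma. □

**Theorem 4.4.** *Suppose that (A1) and (A2) hold. For any choice of the unit quasi-subgradients, Algorithm 4.1 queries an $\varepsilon$-optimal point. The index $K$ of the first such query and the path length satisfy*

$$K\le36M^3\frac{R^2}{r^2},\qquad \Lambda\le\Big(1+\frac6M\Big)Z(D)R+\sqrt{\frac2M}\,R . \tag{11}$$

*In particular, $M=2$ gives $K\le288R^2/r^2$ and $\Lambda\le(4Z(D)+1)R$.*

**Proof.** We may assume that $y_0=x_0$ is not $\varepsilon$-optimal. Then $r<R$ by Lemma 2.1(ii).

Let $K$ be any index such that none of $y_0,\dots,y_{K-1}$ is $\varepsilon$-optimal, and let $T$ be the number of null steps $k<K$. By (6) and (7),

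$$T\le\frac{(M+1)R^2}{v\beta}=12M^2(M+1)\frac{R^2}{r^2}. \tag{12}$$

Since $1\le j_K=1+T-|I|$, we have $K\le2T$. This proves that an $\varepsilon$-optimal query occurs, and gives the first bound in (11). From now on, $K$ is the index of the first such query.

At a serious step, (5) gives

$$\|y_{k+1}-y_k\|=\frac{\|u_{k+1}\|}{j_k-1}\le s_k .$$

At a null step with $j_k=j$, we have $\|u_{k+1}-u_k\|\le v$, so (4) gives

$$\|y_{k+1}-y_k\|=\Big\|\frac{u_{k+1}-u_k}{j+1}-\frac{u_k}{j(j+1)}\Big\|\le\tau_j:=\frac1{j+1}\Big(v+\frac{\beta}{M\sqrt j}\Big).$$

The counter starts at $1$ and changes by $\pm1$. So the number of its moves from $j$ to $j+1$ equals the number from $j+1$ to $j$, plus one if $j<j_K$. A serious step $k$ from $j+1$ to $j$ has $j\ge M^2$ and $s_k>\beta/(j+1)$, whence $\tau_j\le4s_k/(3M^2)$. Consequently,

$$\Lambda\le\Big(1+\frac4{3M^2}\Big)\sum_{k\in I}s_k+\sum_{j=1}^{j_K-1}\tau_j . \tag{13}$$

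We have $\ln j_K\le\ln(1+T)\le\sqrt T$ and $\frac1{(j+1)\sqrt j}\le\frac2{\sqrt j}-\frac2{\sqrt{j+1}}$. With (12), these give

$$\sum_{j=1}^{j_K-1}\tau_j\le v\sqrt T+\frac{2\beta}M\le R\sqrt{\frac{M+1}{3M^2}}+\frac RM\le\sqrt{\frac2M}\,R .$$

Finally, for $M\ge2$,

$$\Big(1+\frac4{3M^2}\Big)\frac{M+1}{M-1}\le\Big(1+\frac4{3M^2}\Big)\Big(1+\frac4M\Big)\le1+\frac6M .$$

The second bound in (11) now follows from (13) and Lemma 4.3. □

**Remark 2.** (i) The algorithm uses neither $R$ nor $D$. If $R$ and a bound $m\ge D$ are known, it can also be stopped without knowing $f_*$. Stop just before a query that would violate one of the bounds (11), with $m$ in place of $D$. The queried point of least objective value is then $\varepsilon$-optimal.

(ii) By Lemma 2.1(i), the sequence $\{f(x_k)\}$ is nonincreasing, and (4) gives $\|y_k-x_k\|\le r$. Under the classical Hölder condition, $x_k$ is therefore $2\varepsilon$-optimal for every $k\ge K$. No function values are needed in that case.

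(iii) The constant $1/\sqrt2$ has a continuous-time explanation. Let $f$ be convex and continuously differentiable, let $X=\mathbb R^n$, and follow the gradient flow until $\delta:=f-f_*$ falls to $\varepsilon$. Then

$$\Big(\int\|\nabla f\|\,dt\Big)^2\le\int\delta\,dt\int\frac{\|\nabla f\|^2}{\delta}\,dt\le\frac{R^2}2\ln\frac{\delta(x_0)}\varepsilon .$$

Lemma 4.3 recovers this estimate in discrete time, without smoothness or access to the norms of subgradients.

### 4.2. The minimal path length

We can now combine the upper and lower bounds. For the dimension-dependent part only, we use a recent result on chasing nested convex bodies [6], which removes a factor $\sqrt{\log n}$ from the bound in [4]. It provides an absolute constant $C_0$ and an online rule with the following property. Let $K_1\supseteq K_2\supseteq\cdots$ be nonempty compact convex subsets of the ball of radius $R$ about $y_0\in\mathbb R^n$, revealed one at a time. Then the rule selects $y_k\in K_k$ with $\sum_k\|y_k-y_{k-1}\|\le C_0R\sqrt n$.

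**Theorem 4.5.** *Let $m\in(0,\infty]$.*

(i) *For quasi-convex problems,*
$$\Big(Z(m)-\frac1{2Z(m)}\Big)R\le\Lambda^*(\mathcal Q_m)\le Z(m)R .$$
*In particular, $R^2/(2r)-r\le\Lambda^*(\mathcal Q_\infty)\le R^2/(2r)$.*

(ii) *For Lipschitz convex problems, as $\Gamma=\ln(LR/\varepsilon)\to\infty$,*
$$\Big(\sqrt{\frac\Gamma2}-O\Big(\frac{\ln\Gamma}{\sqrt\Gamma}\Big)\Big)R\le\Lambda^*(\mathcal C)\le\sqrt{\frac\Gamma2}\,R .$$

(iii) *Let $\nu:=\min\{m,R^2/r^2,n\}$ if $\mathcal F=\mathcal Q_m$, and $\nu:=\min\{\Gamma,n\}$ if $\mathcal F=\mathcal C$. If $\nu\ge15$, then*
$$\frac{R\sqrt\nu}{10}\le\Lambda_n^*(\mathcal F)\le\max\{1,C_0\}R\sqrt\nu .$$

**Proof.** The lower bounds follow from Theorem 3.2. Letting $M\to\infty$ in Theorem 4.4 gives the upper bound in (i). With $p=1$ and Example 2.4(i), it also gives the upper bound in (ii).

For (iii), it remains to achieve length $C_0R\sqrt n$, taking $p=1$ for $\mathcal C$. Given queries $y_0,\dots,y_k$ and unit quasi-subgradients $g_0,\dots,g_k$, let the online rule select $y_{k+1}$ from

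$$K_{k+1}:=\{x\in X:\ \|x-x_0\|\le R,\ \ \langle g_i,y_i-x\rangle\ge r\ \text{ for each } i\le k\}.$$

Until an $\varepsilon$-optimal point is queried, this set contains $x^*$ by Lemma 2.1(ii). Each step has length at least $r$, and the total length is at most $C_0R\sqrt n$. Hence an $\varepsilon$-optimal point is queried after finitely many steps. □

**Remark 3.** Consider the standard method $y_{k+1}=P_X(y_k-vg_k)$ with $0<v<2r$. By Lemma 2.1(ii), each step from a point that is not $\varepsilon$-optimal decreases $\|y_k-x^*\|^2$ by at least $v(2r-v)$. So its path length is at most $R^2/(2r-v)$. By Theorem 4.5(i), no method has a dimension-free guarantee on $\mathcal Q_\infty$ that improves the limit $R^2/(2r)$ by more than $r$. Additional structure, as suggested in [20], is thus necessary.

### 4.3. Applications

Under a growth condition, restarting gives linear convergence along a path of finite length.

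**Corollary 4.6.** *Suppose that $f$ is convex, that (A1) and (A2) hold, and that $f(x)-f_*\ge\sigma\|x-x^*\|^p$ on $X$, where $0<\sigma\le L$. Put $m:=\ln(2^pL/\sigma)$. Then Algorithm 4.1 can be restarted, using $R,L,p,\sigma$ and function values, so that it comes within $2^{-s}R$ of $x^*$ after $O(s(L/\sigma)^{2/p})$ iterations, for every $s\ge1$. The whole infinite path has length at most $4(\sqrt{8m}+1)R$.*

**Proof.** Stage $s=0,1,\dots$ starts within $R_s:=2^{-s}R$ of $x^*$, and uses $M=2$ and accuracy $\sigma(R_s/2)^p$. By (A2) and Example 2.4(i), its depth is at most $m$. Stop as in Remark 2(i), and return to the best queried point. By the growth condition, this point is within $R_{s+1}$ of $x^*$. The stage takes $O((L/\sigma)^{2/p})$ iterations, and its length, including the return, is at most $2(\sqrt{8m}+1)R_s$. Summing over $s$ gives the result. □

We finally consider the Cobb-Douglas production efficiency problem [3,20],

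$$\max_{x\in X}\ \frac{a_0\prod_{i=1}^n x_i^{a_i}}{c_0+\sum_{i=1}^nc_ix_i}, \tag{14}$$

where $X\subseteq\mathbb R^n_+$ is a polyhedron and $x_i$ denotes the amount of factor $i$. Let $f$ be the negative of this ratio on $\mathbb R^n_+$, and zero elsewhere.

**Corollary 4.7.** *Suppose that all the coefficients $a_i,c_i$ are positive, that $\sum_{i=1}^na_i<1$, and that the initial plan is feasible and strictly positive. Then (14) has a solution, and (A1) and (A2) hold with $p=1$ for some $R$ and $L$. Let $\Theta$ be the largest cost of a feasible plan at least as efficient as the initial one, divided by the cost of that solution. For $\varepsilon<LR$, Algorithm 4.1 with $M=2$ queries an $\varepsilon$-optimal plan with*

$$K\le288\Big(\frac{LR}\varepsilon\Big)^2,\qquad\Lambda\le\Big(\sqrt{8\Theta\ln\frac{LR}\varepsilon}+1\Big)R .$$

**Proof.** The numerator in (14) is concave on the orthant and vanishes on its boundary, so $f$ is continuous and quasi-convex. Since $f(x)\to0$ as $\|x\|\to\infty$ and the initial value is negative, the initial sublevel set is compact. Hence a minimizer $x^*$ exists, it is strictly positive, and $\Theta<\infty$. As $f$ is bounded and is smooth near $x^*$, (A2) holds with $p=1$. Example 2.4(ii) gives $D\le\Theta\Gamma$, and Theorem 4.4 applies. □

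## 5. Conclusion

We measured zig-zagging by the length of the query path. Under (A1) and (A2), we determined its least worst-case value, with the leading constant in unrestricted dimension and up to absolute constants in a given dimension. General quasi-convex problems force essentially the length that the standard method already achieves with small stepsizes. Convex problems, and the fractional problems of Example 2.4(ii), allow a length of order $\sqrt{\ln(1/\varepsilon)}$. Algorithm 4.1 adapts to these cases automatically and retains the order of the standard iteration bound.

These results concern the movement of the query points. They do not lower the worst-case number of oracle calls, and the auxiliary sequence $\{z_k\}$ may still oscillate. We have not tested the method numerically. It also needs the radius $r$ in advance, and we do not know whether one run that uses only unit quasi-subgradients can satisfy the bounds (11) for all accuracies at once.

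## References

[1] Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. In *Innovations in Theoretical Computer Science*, 2017.

[2] C. J. Argue, A. Gupta, and G. Guruganesh. Dimension-free bounds on chasing convex functions. arXiv:2005.14058, 2020.

[3] S. P. Bradley and S. C. Frey. Fractional programming with homogeneous functions. *Operations Research*, 22(2):350–357, 1974.

[4] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[5] P. M. Camerini, L. Fratta, and F. Maffioli. On improving relaxation methods by modified gradient techniques. *Mathematical Programming Study*, 3:26–34, 1975.

[6] Chasing nested convex bodies optimally. Preprint, arXiv:2612.21049, 2026.

[7] J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 9(3):293–321, 1993.

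[8] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

[9] O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In *Conference on Learning Theory*, 2020.

[10] Y. H. Hu, C. K. W. Yu, C. Li, and X. Q. Yang. Conditional subgradient methods for constrained quasi-convex optimization problems. *Journal of Nonlinear and Convex Analysis*, 17(10):2143–2158, 2016.

[11] K. C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. *Mathematical Programming*, 90:1–25, 2001.

[12] T. Larsson, M. Patriksson, and A.-B. Strömberg. Conditional subgradient optimization–theory and applications. *European Journal of Operational Research*, 88:382–403, 1996.

[13] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38:211–227, 1991.

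[14] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[15] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[16] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[17] Y. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 165:917–940, 2015.

[18] N. Z. Shor. *Minimization Methods for Non-differentiable Functions*. Springer-Verlag, New York, 1985.

[19] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, 3:145–173, 1975.

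[20] C. K. W. Yu, Y. H. Hu, X. Q. Yang, and S. K. Choy. Abstract convergence theorem for quasi-convex optimization problems with applications. *Optimization*, 68(7):1289–1304, 2019.
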